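# Absolutely expedient teams can stay far from Nash equilibrium forever in common payoff games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phansalkar, Sastry and Thathachar gave a theorem on the convergence of absolutely expedient learning automata to Nash equilibrium in games with a potential, under a symmetry condition and a positivity condition. We show that without positivity the conclusion can fail as badly as possible, for a quadratic scheme that appears in their own paper. For every small $\delta>0$ we construct a finite common payoff game, with many players and with payoff ties, and an open set of completely mixed initial strategies. From this set the limiting differential equation keeps the payoff at most $\delta$ forever, although at every instant one player could raise it to at least $1-\delta$. In a variant with deterministic payoffs, the stochastic algorithm, started in such a set with a small learning parameter $b$, keeps a Nash gap of at least $1/2-\delta$ for $\exp(\exp(c/b))$ plays with high probability. It does so forever if the parameter at play $k$ is also at most $c/\log\log(k+3)$. The exponent two is critical. If the rates at which actions exchange probability exceed quadratic order by a factor $\log^\sigma(1/p)$ with $\sigma>2$, then in every potential game all completely mixed solutions of the differential equation converge to Nash equilibria, even without symmetry.

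**Keywords.** Learning automata; absolute expediency; potential games; nonconvergence; lower bounds.

## 1. Introduction

This paper asks whether absolute expediency is enough to bring a team of learning automata with a common payoff to a Nash equilibrium. An algorithm is absolutely expedient if it improves its user's expected payoff at each step in every stationary environment [4, 5].

Phansalkar, Sastry and Thathachar [12] derived the ordinary differential equation (ODE) that such a team follows when the learning parameter is small. Their Theorem 4.3 gives convergence to a Nash equilibrium in games with a potential. It assumes a symmetry condition and a positivity condition, numbered (13) and (17) there. Positivity enters their argument only through the instability of stationary points that are not equilibria, and they suggest that it can be relaxed in that step. One might therefore expect convergence to hold without it.

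We show that it does not. The algorithm we use is example (14) of [12], which we call the *quadratic scheme*. It meets every hypothesis of that theorem except positivity. All players use it with the same learning parameter. We prove three results.

1. There are finite common payoff games in which, from an open set of initial strategies, the ODE keeps a Nash gap arbitrarily close to the maximum value 1 at all times (Theorem 4.1).
2. In one fixed game with deterministic payoffs, from an open set of initial strategies, the stochastic algorithm with small parameter $b$ keeps a gap near $1/2$ for a time doubly exponential in $1/b$, with high probability. With small, polynomially decreasing parameters it keeps this gap forever, with high probability (Theorem 4.2).
3. If the algorithms move small probabilities slightly faster than the quadratic scheme does, then every completely mixed solution of the ODE converges to a Nash equilibrium, in every potential game (Theorem 4.3).

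The games in the first two results have many players, and many action profiles with equal payoff.

The closest earlier work is that of Anagnostides, Panageas, Patris and Sandholm [2]. They show that continuous-time follow-the-regularized-leader with the Euclidean regulariser can keep a constant stationarity gap forever. Their objective is smooth but not analytic. They point out that the example does not apply to finite potential games, where they prove convergence for that algorithm. Our example is a finite game, and both the potential and the dynamics are polynomial. We share one device with [2]: a family of neglected actions, each profitable only during a short window of an oscillation. The source of the oscillation has to be different, and in our setting the neglected actions have positive probability and disturb it.

The lower bounds of [1] for potential games grow with the size of the game, whereas our game is fixed. The cycles found in [10] require large steps, whereas ours persist as the step tends to zero. On the positive side, pointwise convergence is known for the replicator equation in classes of potential games [11], and for mirror flows under suitable hypotheses [7]. Our third result uses the method of [7], a change of variables followed by Kurdyka's inequality [8]. It applies to dynamics that need not be gradient flows, and its purpose here is to locate the counterexample at the edge of the convergent class.

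Section 2 fixes the notation for games, and §3 describes the algorithms. The construction and the theorems are in §4. Section 5 discusses their scope.

## 2. Problem formulation

There are $N$ players, and player $i$ has a finite action set $S_i$. When the profile $a=(a_1,\dots,a_N)$ is played, player $i$ receives a payoff $r_i\in[0,1]$ with mean $d^i(a)$. Let $\mathbf K$ be the set of profiles $P=(\mathbf p_1,\dots,\mathbf p_N)$ of mixed strategies. Let $\mathbf K^\circ$ consist of the completely mixed ones, those with all $p_{is}>0$.

Write $g^i(P)$ for the expected payoff of player $i$. Write $h_{is}(P)$ for that player's expected payoff from action $s$ when the others follow $P$.

DEFINITION 2.1

*The Nash gap of $P$ is*
$$\operatorname{gap}(P)=\max_{i,s}\,[h_{is}(P)-g^i(P)].$$

The gap is continuous and lies in $[0,1]$. It vanishes exactly at Nash equilibria.

DEFINITION 2.2

*The game is a potential game if there are a differentiable function $F$ and constants $c_i>0$ such that, on $\mathbf K$,*
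$$\frac{\partial F}{\partial p_{ij}}-\frac{\partial F}{\partial p_{is}}=c_i(h_{ij}-h_{is})\qquad\text{for all } i,j,s.\tag{1}$$

This includes the games of [12, Theorem 4.3]. Integrating (1) along segments shows that $F$ agrees on $\mathbf K$ with a polynomial. In a *common payoff game* all the $d^i$ equal one function $d$. All the $g^i$ then equal one function $g$, and (1) holds with $F=g$.

## 3. Absolutely expedient automata

At each play the players choose actions independently according to their current strategies. If player $i$ chose $j$ and received $r_i$, then for $s\ne j$
$$p_{is}\leftarrow p_{is}-b\,r_i\,\alpha_{ijs}(\mathbf p_i)+b(1-r_i)\,\beta_{ijs}(\mathbf p_i),$$
and $p_{ij}$ takes the remaining probability. Here $0<b<1$. The functions $\alpha,\beta$ are nonnegative, with $\alpha_{ijs}\le p_{is}$ and $\sum_{s\ne j}\beta_{ijs}\le p_{ij}$.

The Aso–Kimura conditions for absolute expediency [4] are $\sum_{s\neq j} p_{is}\alpha_{isj}=\sum_{s\ne j} p_{ij}\alpha_{ijs}$, together with the same equations for $\beta$. Define the *exchange rates*
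$$\mu_{ijs}=p_{ij}(\alpha_{ijs}+\beta_{ijs}),\qquad \mu_{ijj}=0.$$
We assume throughout that these are Lipschitz and that the Aso–Kimura conditions hold. Then
$$\sum_s\mu_{isj}=\sum_s\mu_{ijs}.\tag{2}$$
The expected increment of $P$, divided by $b$, is the vector field of the ODE [12, Lemma 4.1]
$$\frac{dp_{ij}}{dt}=\sum_s\mu_{isj}\,(h_{ij}-h_{is}).\tag{3}$$

*Lemma* 3.1. *Solutions of* (3) *that start in $\mathbf K^\circ$ remain there. In a potential game,*
$$\frac{dF}{dt}=\frac12\sum_i c_i\sum_{j,s}\mu_{isj}(h_{ij}-h_{is})^2.\tag{4}$$

*Proof.* By (2), $dp_{ij}/dt\ge-\sum_s\mu_{ijs}\ge-2p_{ij}$, which gives the first claim. By (1) and (3),
$$\frac{dF}{dt}=\sum_i c_i\sum_{j,s}\mu_{isj}\,h_{ij}(h_{ij}-h_{is}).$$
Now $2h_{ij}(h_{ij}-h_{is})=(h_{ij}-h_{is})^2+(h_{ij}^2-h_{is}^2)$. The last bracket contributes zero by (2). ■

The symmetry condition of [12] is $p_{is}\alpha_{isj}=p_{ij}\alpha_{ijs}$, together with the same equations for $\beta$. The positivity condition is
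$$p_{is}>0\ \Longrightarrow\ \alpha_{ijs}+\beta_{ijs}>0.\tag{5}$$

DEFINITION 3.1

*The quadratic scheme is the algorithm with $\alpha_{ijs}=\beta_{ijs}=p_{ij}\,p_{is}^2$.*

This scheme is symmetric and has $\mu_{ijs}=2p_{ij}^2p_{is}^2$. It violates (5) only where $p_{ij}=0$. Its update can be written
$$p_{is}\leftarrow p_{is}\,[1+b(2r_i-1)Z_{is}],\qquad Z_{is}=\|\mathbf p_i\|^2\,\mathbf 1\{a_i=s\}-p_{ia_i}p_{is},\tag{6}$$
where the norm is Euclidean. Note that $|Z_{is}|\le1$ and $E Z_{is}=0$.

*Remark* 3.1. The ODE of the quadratic scheme is the log-barrier dynamics, one of the Riemannian game dynamics of [9], with the speed of player $i$ multiplied by $2\|\mathbf p_i\|^2$. Our construction rests on this factor. It makes the decay rate of a player's rare actions depend on how that player mixes the frequent ones. The rare actions can then carry this information to other players, with negligible reaction on the sender.

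## 4. Construction and analysis

Fix $\delta\in(0,1/10]$ and $R\ge1$. The common payoff will be deterministic and equal to
$$d(a)=\frac{1+u(a)}{1+R},\qquad -1\le u\le R.$$

Players called *rotors* will follow a planar oscillation. They are driven by *relays*, which use the effect described in Remark 3.1. One more player, the *scout*, always has an excellent action, but no action stays excellent long enough to be learned.

### 4.1 *The oscillation*

For $z\in\mathbb R^2$ put
$$f(z)=\Big(-z_2+\tfrac14(z_1-z_1^3),\ \ z_1+\tfrac14(z_2-z_2^3)\Big).$$
Then $z\cdot f(z)=\frac14(|z|^2-z_1^4-z_2^4)$. This is positive when $|z|=1/2$ and negative when $|z|=2$. With $z\wedge v=z_1v_2-z_2v_1$,
$$z\wedge f(z)=|z|^2+\tfrac14z_1z_2(z_1^2-z_2^2).$$
Hence $z\wedge f(z)/|z|^2\in[3/4,5/4]$ for $1/2\le|z|\le2$. By compactness we can fix $\eta\in(0,1/20)$ with the following two properties.

(a) If $\|v-f(z)\|_\infty\le\eta$, then $z\cdot v>0$ when $|z|=1/2$, and $z\cdot v<0$ when $|z|=2$.

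(b) If $1/2\le|z|\le2$, $\|y-z\|_\infty\le3\eta$ and $\|v-f(z)\|_\infty\le4\eta$, then $|y|\ge1/4$ and $y\wedge v/|y|^2\in[1/2,2]$.

Let $\chi(\theta)=\theta^2+(1-\theta)^2$. For $m=1,2,3,4$ define
$$x_m(\theta)=\frac{m}{(m+1)\chi(\theta)+m},\qquad y_m(\theta)=\frac{\chi(\theta)}{(m+1)\chi(\theta)+m}.$$
On $[0,1]$ these functions take values in $[1/13,1]$, and their derivatives have absolute value at most 1. They satisfy
$$(1+\chi)x_m+y_m=1,\qquad x_m+(m+1)y_m=1.\tag{7}$$

*Lemma* 4.1. *Let $Q$ be a polynomial of degree at most three. There is a constant $C_Q$ such that, for each $\nu\in(0,1/20]$, some real numbers $\gamma_1,\dots,\gamma_4$ satisfy*
$$\Big|\frac{\theta^2(1-\theta)^2}{\nu}\sum_{m=1}^4\gamma_m\,y_m\big(\tfrac34+\nu z\big)-Q(z)\Big|\le C_Q\,\nu$$
*whenever $|z|\le3$ and $|\theta-3/4|\le3\nu$.*

*Proof.* The variable $v=1/\chi$ is a local coordinate at $\theta=3/4$, and $y_m=m^{-1}(v+1+1/m)^{-1}$. Up to nonzero row and column factors, the derivatives of orders $0,\dots,3$ of these four functions of $v$ form a Vandermonde matrix with distinct nodes. So their cubic Taylor polynomials at $\theta=3/4$ are linearly independent.

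Choose the $\gamma_m$ so that the cubic Taylor polynomial of $\sum\gamma_my_m$ is $\nu(16/3)^2Q((\theta-3/4)/\nu)$. Then $\gamma_m=O(\nu^{-2})$, so the Taylor remainder on the stated interval is $O(\nu^2)$. Finally, $\theta^2(1-\theta)^2=(3/16)^2+O(\nu)$. ■

There will be $2n$ rotors, indexed by $(j,l)$ with $1\le j\le n$ and $l\in\{1,2\}$. Each has two *main* actions, 0 and 1. Let $\theta_{jl}$ be the probability of action 1, and set
$$\xi_{jl}=\frac{\theta_{jl}-3/4}{\nu},\qquad \xi_j=(\xi_{j1},\xi_{j2}),\qquad \bar\xi=\frac1n\sum_j\xi_j.$$
We want the first pair to follow $f$ and the other pairs to follow the first. The desired velocity of rotor $(j,l)$ is therefore proportional to
$$V_{jl}=f_l(\xi_1)+\xi_{1l}-\xi_{jl}=\Big[\xi_{1l}+\tfrac14(\xi_{1l}-\xi_{1l}^3)\Big]+\Big[(-1)^l\xi_{1,3-l}\Big]+\Big[-\xi_{jl}\Big].\tag{8}$$

Each bracket is a polynomial of degree at most three in the coordinate of a single rotor. Only four different polynomials occur. Fix $\nu$ so that Lemma 4.1 represents each of them with error at most $\eta/12$.

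This gives twelve terms for each rotor, and we call each term a *relay*. A relay $e$ has

- a *target*, the rotor whose velocity it helps to represent;
- a *source*, the rotor whose coordinate appears in its bracket;
- a *length* $m\in\{1,2,3,4\}$ and a coefficient $\gamma_e$.

The source may equal the target. Write $x_e,y_e$ for $x_m,y_m$ evaluated at the source's $\theta$.

Let $\Gamma\ge1$ bound the sum of the twelve $|\gamma_e|$ with any one target. It can be chosen independently of $n$. Put
$$\rho=\min\Big\{\frac1{26},\frac{\nu\eta}{4\Gamma}\Big\},\qquad \varepsilon=\frac{\rho}{200\,\Gamma}.$$

### 4.2 *The game*

Take an integer $M\ge4$ so large that there is a smooth $2\pi$-periodic function $\psi$ with values in $[1/4,1/2]$ whose derivative $\psi_\varphi$ satisfies
$$\psi_\varphi\le1\ \text{ everywhere},\qquad \psi_\varphi=-2(R+1)/\varepsilon\ \text{ on }[-2\pi/M,\,2\pi/M].\tag{9}$$
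Put $\varphi_s=2\pi s/M$ for $1\le s\le M$. Choose functions $\lambda_s:\mathbb R^2\to[-R,1]$, with a common Lipschitz constant $\Lambda$, such that for $|z|\ge1/4$

- $\lambda_s(z)=-R$ if the angular distance from $\arg z$ to $\varphi_s$ is at most $\pi/M$;
- $\lambda_s(z)=1$ if that distance is at least $2\pi/M$.

Nothing chosen so far depends on $n$. Now fix $n$ so large that
$$\frac{\Lambda}{\nu\sqrt n}\le\frac\delta2,\qquad \frac{4M\Lambda}{\nu^2n}\le\frac{\varepsilon\eta}4.\tag{10}$$

Besides the rotors, the game has the following players and actions. The word *rare* is a label for every action that is not a main action.

- The *clock* has one main action and one rare action.
- The *scout* has one main action and rare actions $1,\dots,M$.
- For each relay $e$ of length $m$, the source of $e$ receives one new rare action. There are also $m+1$ new players, the *helpers* of $e$, each with one main action and one rare action.

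For a profile $a$, define $\hat\xi(a)\in\mathbb R^2$ by
$$\hat\xi_l(a)=\frac1\nu\Big(\frac{\#\{j:\text{rotor }(j,l)\text{ plays }1\}}{n}-\frac34\Big).$$

A *trigger* is one of the sets of rare actions in the table below. It *occurs* if all its actions are played. Each trigger $T$ has a loss $L_T(a)\in[-R,1]$. In the table, $i$ is the target of $e$ and $\gamma^\pm=\max(\pm\gamma,0)$.

| Trigger | Actions | Loss |
|---|---|---|
| $T_0$ | the clock's rare action | $1$ |
| $A_e$ | the source's rare action for $e$, and the rare action of the first helper of $e$ | $1$ |
| $B_e$ | the rare actions of all helpers of $e$ | $1-\varepsilon\gamma_e^+\mathbf 1\{a_i=1\}-\varepsilon\gamma_e^-\mathbf 1\{a_i=0\}$ |
| $D_s$ | the scout's action $s$ | $\lambda_s(\hat\xi(a))$ |

Set $u(a)=-L_T(a)$ if $T$ is the only trigger that occurs. Set $u(a)=0$ if none or several occur. This completes the definition of the game.

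No trigger contains another, and each loss $L_T$ is independent of the occurrence of $T$. Write $\bar L_T=E L_T$. The vector $\hat\xi$ has mean $\bar\xi$, and each of its coordinates has variance at most $1/(4n\nu^2)$. So (10) gives
$$|\bar L_{D_s}-\lambda_s(\bar\xi)|\le\delta/2.\tag{11}$$

### 4.3 *Analysis of the ODE*

In this subsection and the next, all players use the quadratic scheme. Let $q$ be the probability of the clock's rare action. Put
$$w_T=\frac{\operatorname{Prob}(T\text{ occurs})}{q},\qquad \zeta_s=\frac1{w_{D_s}},\qquad \varphi=\arg\bar\xi .$$
For a small $\tau>0$, let $\Omega$ be the set of $P\in\mathbf K^\circ$ satisfying the following conditions.

- **(C1)** $1/2\le|\xi_1|\le2$.
- **(C2)** $|\xi_{jl}-\xi_{1l}|\le3\eta$ for all $j,l$.
- **(C3)** $|w_{A_e}-x_e|\le\rho$ and $|w_{B_e}-y_e|\le\rho$ for all $e$.
- **(C4)** $\psi(\varphi-\varphi_s)\le\zeta_s\le2$ for all $s$.
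- **(C5)** Every rare action that is not the scout's has probability at most $\tau$.

By (b), conditions (C1) and (C2) give $|\bar\xi|\ge1/4$, so $\varphi$ is defined. On $\Omega$, every $w_T$ is at most 4 and every rare action has probability at most $4\tau$. Also $w_{A_e},w_{B_e}\in[1/26,2]$.

Let $U\subset\Omega$ be the open set where all the inequalities are strict. To see that it is nonempty, take every $\xi_j=(1,0)$ and give each rare action of the scout probability $q$. In a relay $e$ of length $m$, give probability $\sqrt q$ to the first helper's rare action, $x_e\sqrt q$ to the source's, and $(y_e\sqrt q)^{1/m}$ to each of the other $m$. Then $\zeta_s=1$, $w_{A_e}=x_e$ and $w_{B_e}=y_e$. For small $q$ this defines a point of $U$.

For a function $G$ of $P$, define its normalised derivative along (3) by
$$G'=\frac{1+R}{2q}\,\frac{dG}{dt}.$$
From (6) and $EZ_{is}=0$ we get
$$(\log p_{is})'=E[uZ_{is}]/q.\tag{12}$$
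The constants in $O(\cdot)$ below depend on the game, but not on $\tau$ or on $P\in\Omega$. The game itself does not depend on $\tau$.

*Lemma* 4.2. *Put $\chi_i=\chi(\theta_i)$ if $i$ is a rotor, and $\chi_i=1$ otherwise. On $\Omega$, for each rare action $s$ of player $i$,*
$$(\log p_{is})'=-\chi_i\sum_{T\ni s}w_T\bar L_T+O(\tau).\tag{13}$$
*For each rotor $i$,*
$$\theta_i'=\theta_i^2(1-\theta_i)^2\Big(\varepsilon\sum_{e\text{ with target }i}\gamma_ew_{B_e}+\Delta_i\Big)+O(\tau),\qquad|\Delta_i|\le\frac{4M\Lambda}{\nu n}.\tag{14}$$

*Proof.* Each trigger occurs with probability $O(q)$. Since no trigger contains another, two distinct triggers occur together with probability $O(q\tau)$. In (12) we may therefore replace $u$ by $-\sum_T\mathbf 1\{T\text{ occurs}\}L_T$, at a cost of $O(\tau)$. We may also change $Z_{is}$ by $O(\tau)$ at the same cost.

If $s$ is rare, then $Z_{is}=\chi_i\mathbf 1\{a_i=s\}+O(\tau)$. A trigger that does not contain $s$ occurs together with $s$ with probability $O(q\tau)$. This proves (13).

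For a rotor,
$$Z_{i1}=(1-\theta_i)^2\mathbf 1\{a_i=1\}-\theta_i(1-\theta_i)\mathbf 1\{a_i=0\}+O(\tau).$$
Both indicators vanish when a trigger containing an action of $i$ occurs, and such triggers have constant loss. The occurrence of any other trigger is independent of $a_i$. Hence
$$(\log\theta_i)'=\theta_i(1-\theta_i)^2\sum_Tw_T\big(E[L_T\mid a_i=0]-E[L_T\mid a_i=1]\big)+O(\tau).$$
The difference of conditional means is $\varepsilon\gamma_e$ when $T=B_e$ and $e$ has target $i$. It has absolute value at most $\Lambda/(\nu n)$ when $T=D_s$. It is zero in all other cases. This proves (14). ■

Let $X$ be the vector formed by the $\xi_{jl}$, $w_{A_e}$, $w_{B_e}$, $\zeta_s$ and the probabilities in (C5). If we regard these as independent variables, with the probabilities nonnegative, then (C1)–(C5) define a compact set $\mathcal X$. Write the conditions as finitely many one-sided inequalities $G(X)\le0$, $G\in\mathcal G$. Each $G$ is smooth near $\mathcal X$.

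*Lemma* 4.3. *If $\tau$ is small enough, then $\varepsilon/2\le\varphi'\le2\varepsilon$ on $\Omega$. Moreover there is $\omega>0$ such that, for $P\in\Omega$ and $G\in\mathcal G$,*
$$G\ge-\omega\ \Longrightarrow\ G'\le-\omega.$$

*Proof.* For each $G$ we bound $G'$ from above on $\Omega$ by a continuous function on $\mathcal X$ that is negative where $G=0$. Compactness of $\mathcal X$ then gives $\omega$.

*Conditions* (C1) *and* (C2). Divide (14) by $\nu\varepsilon$ and compare with (8). Four errors arise:

- replacing $w_{B_e}$ by $y_e$ costs at most $\Gamma\rho/\nu\le\eta/4$;
- the three uses of Lemma 4.1 cost at most $\eta/4$ in total;
- the term $\Delta_i$ costs at most $\eta/4$, by (10);
- the term $O(\tau)$ costs at most $\eta/4$ for small $\tau$.

Thus
$$|\xi_{jl}'-\varepsilon V_{jl}|\le\varepsilon\eta.\tag{15}$$
Since $V_{1l}=f_l(\xi_1)$, property (a) settles (C1). Also
$$|(\xi_{jl}-\xi_{1l})'+\varepsilon(\xi_{jl}-\xi_{1l})|\le2\varepsilon\eta,$$
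which settles (C2).

Averaging (15) over $j$ gives $\|\bar\xi'/\varepsilon-f(\xi_1)\|_\infty\le4\eta$. Property (b) now gives the bounds on $\varphi'$. Since $|V_{jl}|\le4$, we also have $|\theta_{jl}'|\le5\nu\varepsilon\le\varepsilon$. Hence $|x_e'|,|y_e'|\le\varepsilon$.

*Condition* (C3). Fix a relay of length $m$ and drop the index $e$. Let $\chi\ge1/2$ be the value for its source. By (13), $(\log q)'=-1+O(\tau)$. Summing (13) over the actions of each trigger gives
$$(\log w_A)'=1-(1+\chi)w_A-\bar L_Bw_B+O(\tau),$$
$$(\log w_B)'=1-w_A-(m+1)\bar L_Bw_B+O(\tau).$$
(Passing to monomials to obtain Lotka–Volterra equations is a known device; see [6], and [3] for a use in games.)

Put $\tilde x=w_A-x$ and $\tilde y=w_B-y$. We have $|\bar L_B-1|\le\varepsilon\Gamma=\rho/200$. So (7) gives, for small $\tau$,
$$|(\log w_A)'+(1+\chi)\tilde x+\tilde y|\le\rho/4,\qquad|(\log w_B)'+\tilde x+(m+1)\tilde y|\le\rho/4.$$
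It follows that
$$\tilde x'\le w_A\big[-(1+\chi)\tilde x-\tilde y+\rho/4\big]+\varepsilon .$$
Where $\tilde x=\rho$, the right side is at most $-\rho/104+\varepsilon<0$. The cases $\tilde x=-\rho$ and $\tilde y=\pm\rho$ are the same, because $1+\chi$ and $m+1$ are both at least $3/2$.

*Condition* (C4). By (13), $\zeta_s'=-\zeta_s+\bar L_{D_s}+O(\tau)$. With (11), for small $\tau$,
$$|\zeta_s'+\zeta_s-\lambda_s(\bar\xi)|\le1/8.$$
Since $\lambda_s\le1$, this settles the inequality $\zeta_s\le2$. For $G=\psi(\varphi-\varphi_s)-\zeta_s$ it gives
$$G'\le\max\{\varepsilon\psi_\varphi/2,\ 2\varepsilon\psi_\varphi\}+\zeta_s-\lambda_s(\bar\xi)+1/8.$$
Where $G=0$ we have $\zeta_s\le1/2$. If $\varphi$ is within $2\pi/M$ of $\varphi_s$, then by (9) the right side is at most $-(R+1)+\frac12+R+\frac18<0$. Otherwise $\lambda_s(\bar\xi)=1$, and the right side is at most $2\varepsilon+\frac12-1+\frac18<0$.

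*Condition* (C5). Each action concerned lies in at least one trigger. Every trigger containing it has $w_T\ge1/26$ and $\bar L_T\ge1/2$. So (13) gives $p_{is}'\le-p_{is}/200$ for small $\tau$. ■

*Lemma* 4.4. *If $\tau$ is small enough, then on $\Omega$*
$$g\le\frac1{1+R}+\frac\delta2,\qquad \max_s h_{\mathrm{scout},s}\ge1-\frac\delta2.$$

*Proof.* The first bound follows from $E|u|=O(q)=O(\tau)$.

For the second, choose $s$ with $\varphi_s$ within $\pi/M$ of $\varphi$, so that $\lambda_s(\bar\xi)=-R$. Given that the scout plays $s$, the trigger $D_s$ occurs, and some other trigger occurs with probability $O(\tau)$. By (11), the conditional mean of $u$ is at least $R-\delta/2-O(\tau)\ge R-\delta$. Hence $h_{\mathrm{scout},s}\ge1-\delta/(1+R)$. ■

From now on fix $\tau$ so small that both lemmas hold and $-2\le(\log q)'\le-1/2$ on $\Omega$.

**Theorem 4.1.** *For every $\delta\in(0,1/10]$ there are a finite common payoff game, a player $i$ and a nonempty open set $U\subset\mathbf K^\circ$ with the following property. If all players use the quadratic scheme, every solution of* (3) *that starts in $U$ satisfies*
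$$g(P(t))\le\delta\quad\text{and}\quad\max_sh_{is}(P(t))\ge1-\delta\qquad\text{for all }t\ge0.$$
*The solution does not converge, and none of its limit points is a Nash equilibrium.*

*Proof.* Take $R=2/\delta$ and let $i$ be the scout. Suppose a solution leaves $U$, and consider the first time it does so. By Lemma 3.1 it is then in $\Omega$, with $G=0$ for some $G\in\mathcal G$. Since $G$ was negative earlier, $G'\ge0$ at that time. This contradicts Lemma 4.3.

So the solution stays in $U$, and Lemma 4.4 gives the two inequalities. By continuity every limit point has gap at least $1-2\delta$.

Finally, $-dq/dt$ lies between two positive multiples of $q^2$, so $q$ is of order $1/t$ for large $t$. By Lemma 4.3, $d\varphi/dt$ is positive and of the same order. Thus $\bar\xi$ winds around the origin infinitely often, while $|\bar\xi|\ge1/4$. ■

### 4.4 *Analysis of the stochastic algorithm*

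Weak convergence to the ODE describes only the first $O(1/b)$ plays. To go further we take $R=1$. Then $2r_i-1=u$, so by (6) the strategies change only when a trigger occurs. The noise therefore slows down together with the drift. We allow the learning parameter $b_k$ to depend on the play $k$.

**Theorem 4.2.** *Let $\delta\in(0,1/10]$. Consider the deterministic common payoff game constructed above with $R=1$, and let all players use the quadratic scheme. For every $P(0)\in U$ there are $c,b_0>0$ such that the following hold whenever $0<b\le b_0$.*

1. *Suppose the deterministic sequence $b_k$ satisfies $0<b_k\le\min\{b,\ c/\log\log(k+3)\}$. Then, with probability at least $1-e^{-c/b}$, $\operatorname{gap}(P(k))\ge1/2-\delta$ for all $k\ge0$.*
2. *Suppose $b_k=b$ for all $k$. Then, with probability at least $1-e^{-c/b}$, $\operatorname{gap}(P(k))\ge1/2-\delta$ for all $k\le\exp(\exp(c/b))-3$.*

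*Proof.* Part 2 follows from part 1, because the sequence $\min\{b,c/\log\log(k+3)\}$ equals $b$ in the stated range.

For part 1, let $k^*$ be the first $k$ with $P(k)\notin U$. By Lemma 4.4 it suffices to bound $\operatorname{Prob}(k^*<\infty)$. Decrease $\omega$ so that $G(P(0))\le-\omega$ for all $G\in\mathcal G$. Lemma 4.3 remains true. Write $E_k$ for expectation given the history that determines $P(k)$, and $q_k$ for the value of $q$ at $P(k)$. The letter $C$ denotes constants independent of $k$, $b$ and the sequence $(b_k)$.

*One step.* Let $k<k^*$. By (6), each $p_{is}$ is multiplied by $1+b_kuZ_{is}$, so $P(k+1)\in\mathbf K^\circ$. Each coordinate of $X$ is an affine function of a product of integer powers of the $p_{is}$, and that product is bounded on $\Omega$. Also $E_k|u|\le Cq_k$. For small $b_0$, Taylor's formula and (12) show that the increment $\Delta G$ satisfies
$$|\Delta G|\le Cb_k|u|,\qquad E_k\Delta G\le b_kq_k(G'+Cb_k).$$

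Choose a small constant $c_*>0$, put $c=\omega c_*/8$, and set
$$H_k=c_*\max\Big\{\frac1b,\ \frac{\log\log(k+3)}c\Big\}.$$
The sequence $H_k$ is nondecreasing, and $H_kb_k\le c_*$. We use $e^y\le1+y+y^2$ for $|y|\le1$. If $c_*$ and $b_0$ are small enough, then
$$E_ke^{H_k\Delta G}\le1+H_kb_kq_k(G'+Cb_0+Cc_*)\le1+H_kb_kq_k(G'+\omega).$$
If $G\ge-\omega$, this is at most 1 by Lemma 4.3. Otherwise $e^{H_kG}\le e^{-\omega H_k}$, and $G'$ is bounded on $\Omega$. In both cases
$$E_ke^{H_kG(P(k+1))}\le e^{H_kG(P(k))}+CH_ke^{-\omega H_k}b_kq_k.\tag{16}$$

Define $Y_0=\sum_Ge^{H_0G(P(0))}$, and $Y_{k+1}=\sum_Ge^{H_kG(P(k+1))}$ for $k<k^*$. Before $k^*$ every $G$ is negative, so $\sum_Ge^{H_kG(P(k))}\le Y_k$. If $k^*$ is finite, then $Y_{k^*}\ge1$. Summing (16) up to this stopping time gives
$$\operatorname{Prob}(k^*<\infty)\le|\mathcal G|e^{-\omega H_0}+C\sum_{k\ge0}H_ke^{-\omega H_k}J_k,\qquad J_k=b_kE\big[q_k\mathbf 1\{k<k^*\}\big].\tag{17}$$

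*The sums of $J_k$ grow logarithmically.* For $k<k^*$ and $b_0\le1/2$, equations (6) and (12) give
$$E_k\Delta\log q\le-\tfrac12b_kq_k,\qquad E_k\Delta(1/q)\le2b_kE_k|u|/q_k\le C.$$
By Jensen's inequality, for every integer $\ell\ge1$,
$$\tfrac12\sum_{k<\ell}J_k\le E\log\frac{q_0}{q_{\min(\ell,k^*)}}\le\log(1+C\ell).\tag{18}$$

*Conclusion.* A maximum of two numbers is at least their mean, so
$$\omega H_k/2\ge2c/b+2\log\log(k+3).$$
Therefore
$$H_ke^{-\omega H_k}\le Ce^{-\omega H_k/2}\le Ce^{-2c/b}(\log(k+3))^{-2}.$$
Group the terms of (17) into blocks $2^j\le\log(k+3)<2^{j+1}$, $j\ge0$. By (18), the $J_k$ in block $j$ sum to at most $C2^j$. So this block contributes at most $Ce^{-2c/b}2^{-j}$. Hence $\operatorname{Prob}(k^*<\infty)\le Ce^{-2c/b}$, which is at most $e^{-c/b}$ once $b_0$ is small. ■

*Remark* 4.1. Part 1 covers $b_k=b(k+1)^{-\gamma}$ for each $0<\gamma\le1$, when $b$ is small enough. These sequences have infinite sum, so the failure is not caused by stopping the learning too early.

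### 4.5 *The exponent two is critical*

We use the following form of Kurdyka's inequality [8, Theorem 1]. Let $\Phi$ be a positive $C^1$ function on a bounded open subset of a Euclidean space, definable in an o-minimal structure. Then there are $\Phi_0>0$ and a positive, increasing $C^1$ function $\Psi$ on $(0,\Phi_0)$ such that $|\nabla(\Psi\circ\Phi)|\ge1$ wherever $\Phi<\Phi_0$. The real field with the exponential function is o-minimal [13].

**Theorem 4.3.** *Consider a potential game in which the players use absolutely expedient algorithms as in §3. The algorithms may differ and need not be symmetric. Suppose there are $c>0$ and $\sigma>2$ such that, on $\mathbf K^\circ$,*
$$\mu_{ijs}+\mu_{isj}\ \ge\ c\,p_{ij}^2\,\big(\log(1/p_{ij})\big)^\sigma\tag{19}$$
*whenever $s$ is a most probable action of player $i$ and $j\ne s$. Then every solution of* (3) *that starts in $\mathbf K^\circ$ has finite length and converges to a Nash equilibrium.*

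*Proof.* By (4), $F(P(t))$ is nondecreasing and has a limit $F_\infty$. The rates $\mu$ are bounded, so (3), (4) and the Cauchy–Schwarz inequality give
$$|dP/dt|\le C\,(dF/dt)^{1/2}.\tag{20}$$
If $F$ reaches $F_\infty$ in finite time, the solution is constant afterwards. Otherwise $\Phi=F_\infty-F$ is positive along the solution and tends to zero.

Fix one action $s_i$ for each player. Consider the set of $P\in\mathbf K^\circ$ with $\Phi>0$ and $p_{ij}<2/3$ for all $i$ and all $j\ne s_i$. On it use the coordinates
$$z_{ij}=\big(\log(1/p_{ij})\big)^{1-\sigma/2},\qquad j\ne s_i.$$
Since $\sigma>2$, they range over a bounded open set. As a function of them, $\Phi$ is $C^1$ and definable in the real exponential field. By (1),
$$\Big|\frac{\partial\Phi}{\partial z_{ij}}\Big|=\frac{c_i}{\sigma/2-1}\,p_{ij}\big(\log(1/p_{ij})\big)^{\sigma/2}\,|h_{ij}-h_{is_i}|.$$
When each $s_i$ is a most probable action, $P(t)$ lies in this set. Then (4) and (19) give $|\nabla_z\Phi|^2\le C\,dF/dt$.

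Apply Kurdyka's inequality for each of the finitely many choices of $(s_i)$. Let $\Psi$ be the sum of the resulting functions and $\Psi_\Phi$ its derivative. For all large $t$,
$$\Psi_\Phi(\Phi)\,(dF/dt)^{1/2}\ge1/C.$$
With (20) this gives
$$|dP/dt|\le C\,\Psi_\Phi(\Phi)\,\frac{dF}{dt}=-C\,\frac{d}{dt}\Psi(\Phi).$$
As $\Psi$ is positive, the solution has finite length. In either case, then, it has a limit $P^*$, which is a stationary point.

It remains to show that $P^*$ is an equilibrium. Fix a player $i$, and let $s$ be an action that is most probable at arbitrarily large times. By (19) and continuity, $\mu_{ijs}+\mu_{isj}>0$ at $P^*$ for every $j\ne s$ in the support of $\mathbf p_i^*$. The right side of (4) vanishes at $P^*$. Hence $h_{ij}(P^*)$ is constant on that support.

Suppose that $\mathbf p_i^*$ is not a best reply. Then the set $I$ of pure best replies at $P^*$ is disjoint from its support. From (2) and (3),
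$$\frac d{dt}\sum_{j\in I}p_{ij}=\sum_{j\in I,\ s\notin I}\big(\mu_{ijs}h_{ij}-\mu_{isj}h_{is}\big).$$
By (2) again, the two families of weights on the right have the same total. For large $t$, every $h_{ij}$ with $j\in I$ exceeds every $h_{is}$ with $s\notin I$. So $\sum_{j\in I}p_{ij}$ is eventually nondecreasing. It is positive by Lemma 3.1, yet its limit is zero. This contradiction completes the proof. ■

*Remark* 4.2. If $\alpha$ and $\beta$ are continuous and satisfy (5), then compactness gives $\mu_{ijs}\ge c\,p_{ij}$ when $s$ is most probable. So (19) holds. For completely mixed initial strategies, the convergence theorem of [12] is therefore true for the ODE without the symmetry condition.

*Remark* 4.3. Consider the hypothesis that $\mu_{ijs}+\mu_{isj}\ge c\,(p_{ij}p_{is})^\kappa$ for all $i$ and all $j\ne s$, for some $c>0$. By Theorems 4.1 and 4.3, it guarantees convergence of the ODE from $\mathbf K^\circ$ to a Nash equilibrium in all potential games if and only if $\kappa<2$.

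For example, take $\alpha_{ijs}=p_{ij}^{\kappa-1}p_{is}^\kappa$ and $\beta_{ijs}=0$. Convergence holds for $1\le\kappa<2$. It fails for $\kappa=2$, where the ODE is that of the quadratic scheme at half speed.

*Remark* 4.4. The case $\kappa=1$ of this family is the linear reward–inaction algorithm. Run it in the game of Theorem 4.2, from the same initial point. By Theorem 4.3 and [12, Theorem 4.1], it reaches gap below $\delta$ within $O(1/b)$ plays, with probability tending to one as $b\to0$. So the learning times of two absolutely expedient algorithms in one fixed game can differ by two exponentials.

## 5. Discussion

The two extra hypotheses of the convergence theorem in [12] have different standing. Symmetry can be removed. Positivity can be weakened as far as (19), but not to the quadratic bound. In our example the common payoff never decreases along the ODE. Its gains come from suppressing actions that are already rare, and this slow suppression is enough to keep other strategies moving forever. The scout's best reply changes each time before it can be learned.

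The construction has definite limits. The number of players is large and depends on $\delta$. All profiles in which no trigger occurs have the same payoff, so the game is not generic. The set $U$ is open but lies near the boundary of $\mathbf K$, and we make no claim about the uniform initial strategy. Theorem 4.1 depends only on expected payoffs, so it also holds for random payoffs with the same means. Theorem 4.2 uses the fact that the payoff is exactly $1/2$ when no trigger occurs.

We do not know whether the quadratic scheme can fail in a common payoff game with two players, or whether Theorem 4.3 extends to $0<\sigma\le2$.
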